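\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\Prob{\mathop{\mathsf{Prob}}}
\def\bE{\mathop{\mathbb{E}}}
\def\Oh{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\MM{{\mathscr M}}
\def\Id{\mathsf{Id}}
\def\ci{{\boldsymbol c}^{\dagger}}
\def\gap{\mathsf{gap}}
\def\avg{\mathsf{avg}}

\begin{document}

\title{\bf Smoothed analysis of normwise condition numbers
for arbitrary sparsity patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
Let $S\subseteq T$ be sets of positions in an $n\times n$ matrix, with $S$ containing a perfect matching. Take a matrix supported on $T$ with entries in $[-1,1]$, and add independent Gaussian noise of standard deviation $\sigma\le1$ at the positions in $S$. We prove that, for the worst such matrix, the expected logarithm of the normwise condition number is $\ell\,(\ln(1/\sigma)+\Oh(\ln n))$, where $\ell$ is the greatest length of a shortest augmenting path. A formula of the same kind holds for every singular value. If $S$ contains the diagonal, one also holds for the eigenvector condition number, with the coefficient of $\ln(1/\sigma)$ between $\ell-1$ and $\ell$. The upper bounds come from a deterministic inequality that controls normwise condition by componentwise condition.}
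\end{quote}

\section{Introduction}

Wilkinson~\cite{W} observed that triangular systems are usually solved far more accurately than their condition number $\kappa(A)=\|A\|\|A^{-1}\|$ predicts. Two probabilistic results stand behind this observation. Viswanath and Trefethen~\cite{VT} proved that $\kappa$ is exponentially large for Gaussian triangular matrices. Cheung and Cucker~\cite{CC1,CC2} proved that the \emph{componentwise} condition numbers are only polynomially large, both for Gaussian matrices and for small random perturbations of arbitrary ones.

The two results have very different scope. The second holds for every pattern of zeros that allows an invertible matrix. The first concerns a single pattern, and other patterns behave otherwise. Sankar, Spielman and Teng~\cite{SST} showed that dense Gaussian noise of size $\sigma$ makes $\kappa$ polynomial in $n/\sigma$. They showed the same for symmetric matrices under symmetric noise that preserves the off-diagonal zeros. They also pointed out that this fails without symmetry, already for bidiagonal matrices. The following question remains.
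\begin{quote}
{\sl Which sparse matrices can stay ill-conditioned when their entries are randomly perturbed, and how ill-conditioned can they stay?}
\end{quote}

Random matrix theory offers partial answers. Rudelson and Zeitouni~\cite{RZ} and Cook~\cite{Cook} obtained polynomial bounds for patterns of positive density with an expansion property. Tao and Vu~\cite{TV} obtained them when about $n^{1+\alpha}$ randomly chosen entries are perturbed. Cook~\cite{Cook} and Tikhomirov~\cite{Tik} allowed general variance profiles when the mean is a large diagonal or scalar matrix. The general question of quantitative invertibility, without assumptions on the location or the density of the nonzero entries, is described as an open problem in~\cite{Tik}.

We answer the question above in terms of one combinatorial parameter. A \emph{pattern} is a subset of $[n]^2$, where $[n]=\{1,\dots,n\}$ and $n\ge2$. A \emph{matching} is a pattern with at most one position in each row and each column. The rows and columns that it misses are \emph{free}. A pattern is \emph{admissible} if it contains a matching of size $n$. We consider two patterns $S\subseteq T$, with $S$ admissible. The data are supported on $T$ and the noise on $S$. The choice $T=S$ is the model of~\cite{CC2}, and $T=[n]^2$ describes a sparse perturbation of an arbitrary matrix.

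An \emph{augmenting path} of length $m$ for a matching $M$ is a sequence
$$
(i_1,j_1),\dots,(i_m,j_m)
$$
of positions of $S$, in distinct rows, such that column $j_1$ is free, row $i_m$ is free, and $(i_t,j_{t+1})\in M$ for $t<m$. Let $\ell(M)$ be the least length of such a path. For $k\in[n]$ put
$$
\ell_k=\ell_k(S,T):=\max\{\ell(M)\mid M\subseteq T\mbox{ is a matching of size }n-k\}.
$$
We call $\ell=\ell(S,T):=\ell_1(S,T)$ the \emph{depth}. With $T=S$, it equals $1$ for full matrices, $n$ for triangular matrices, and $\lceil n/2\rceil$ for tridiagonal matrices.

Let $\MM_T$ be the space of real matrices vanishing outside $T$. We write $A\sim N_S(\bar A,\sigma^2\Id)$ when $A$ arises from $\bar A$ by adding independent $N(0,\sigma^2)$ variables at the positions in $S$. In the next three theorems $A$ has this law, and the suprema are over all $\bar A\in\MM_T$ with $\|\bar A\|_{\max}:=\max_{ij}|\bar a_{ij}|\le1$. The norm $\|\ \|$ is the spectral norm, and the constants in the $\Oh$ notation are absolute.

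\begin{theorem}\label{thm:kappa}
Let $S\subseteq T$, with $S$ admissible, and let $0<\sigma\le1$. Then
$$
\ell\,\ln\frac{1}{4n\sigma}\;\le\;\sup_{\bar A}\,\bE\ln\kappa(A)
\;\le\;\ell\,\ln\frac{200\,n^8}{\sigma}.
$$
\end{theorem}

The numbers $\ell_k$ play the same role for the singular values $s_1(A)\ge\dots\ge s_n(A)$.

\begin{theorem}\label{thm:sv}
Under the same hypotheses, for every $k\in[n]$,
$$
\sup_{\bar A}\,\bE\ln\frac1{s_{n-k+1}(A)}
=\ell_k\Big(\ln\frac1\sigma+\Oh(\ln n)\Big).
$$
\end{theorem}

The depth also governs the nonsymmetric eigenvalue problem. Let $\kappa_V(A)$ be the infimum of $\kappa(V)$ over the complex matrices $V$ for which $V^{-1}AV$ is diagonal. Let $\gap(A)$ be the least distance between two eigenvalues of $A$, counted with multiplicity.

\begin{theorem}\label{thm:eig}
Let $S\subseteq T$, with $S$ containing the diagonal, and let $0<\sigma\le1$. Then
$$
(\ell-1)\ln\frac1\sigma-\Oh(\ell\ln n)\;\le\;\sup_{\bar A}\,\bE\ln\kappa_V(A)
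\;\le\;\ell\ln\frac1\sigma+\Oh(\ell\ln n).
$$
Moreover, whatever the depth, $\Prob\{\gap(A)<\varepsilon\}\le16n^3\varepsilon/\sigma$ for every $\bar A$ and every $\varepsilon>0$.
\end{theorem}

These results single out the patterns for which smoothed analysis gives polynomial bounds.

\begin{corollary}\label{cor:poly}
Consider any family of pairs $S\subseteq T$ with $S$ admissible. The bound $\sup_{\bar A}\bE\ln\kappa(A)\le K\ln(n/\sigma)$ holds with one constant $K$, for all pairs in the family and all $\sigma\in(0,1]$, if and only if the depths are bounded. If every $S$ contains the diagonal, the same is true of $\kappa_V$.
\end{corollary}

For dense noise, bounds on $\kappa_V$ of order $1/\sigma$ are due to Banks, Kulkarni, Mukherjee and Srivastava~\cite{BKMS} in the complex case. The real case is treated in~\cite{BGKS,JSS}. Shah, Srivastava and Zeng~\cite{SSZ} took up sparse noise. They add complex Gaussians at about $\Delta n$ random positions, with $\Delta$ at least of order $\ln^6n$, and bound both $\kappa_V$ and $1/\gap$ by $n^{\Oh(\ln n/\ln\Delta)}$ for polynomially bounded data. Theorem~\ref{thm:eig} gives this exponent with real noise on a fixed pattern, down to constant $\Delta$, and it keeps the gap polynomial throughout.

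\begin{corollary}\label{cor:sparse}
There is a constant $\Delta_0$ such that, for all integers $\Delta_0\le\Delta\le n$, some pattern $S$ containing the diagonal has $|S|\le\Delta n$ and the following property. For every real $\bar A$ with $\|\bar A\|_{\max}\le1$, every $\sigma\in(0,1]$ and $A\sim N_S(\bar A,\sigma^2\Id)$,
$$
\bE\ln\kappa(A)+\bE\ln\kappa_V(A)=\Oh\Big(\frac{\ln n}{\ln\Delta}\,\ln\frac n\sigma\Big).
$$
The factor $\ln n/\ln\Delta$ has the best possible order: every admissible $S$ with $|S|\le\Delta n$ satisfies $\ell(S,[n]^2)\ge\ln n/\ln(\Delta+1)$.
\end{corollary}

It is classical that weighted matchings govern the asymptotic orders of minors and singular values of a matrix of fixed size; see~\cite{Murota,Hook}. Comparing determinants term by term, however, introduces factors such as $n!$, which hide the difference between polynomial and exponential condition. The point of our theorems is that the error is only $\Oh(\ln n)$ per step of one path. We obtain this from the componentwise theory. Proposition~\ref{prop:core} extracts a matching from any matrix whose inverse is componentwise well-conditioned. It implies, for instance, that every invertible $A$ with support $S$ satisfies
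\begin{equation}\label{eq:det}
\kappa(A)\le\bigg(2n^2\,\ci(A)\,\frac{\max_{(i,j)\in S}|a_{ij}|}{\min_{(i,j)\in S}|a_{ij}|}\bigg)^{\ell(S,S)},
\end{equation}
where $\ci$ is the componentwise condition number for inversion studied in~\cite{CC2}.

The two sides of Theorem~\ref{thm:kappa} are within a factor $10$ of each other when $\sigma\le(4n)^{-2}$. For constant $\sigma$ the upper bound still holds, and its order is attained by some patterns (Section~\ref{sec:depth}), but we do not determine the order for each pattern. We have not optimized the powers of $n$. Several of the works cited above have much better powers in their settings, and some allow discrete noise, which we do not treat.

\section{Preliminaries}

\subsection{Componentwise condition numbers}

The entries of $A^{-1}$ are denoted by $\gamma_{hl}$, and $A_{pq}$ is $A$ without row $p$ and column $q$. The remaining rows and columns keep their labels. Since $\partial\gamma_{hl}/\partial a_{ij}=-\gamma_{hi}\gamma_{jl}$, the componentwise condition number for inversion is, to first order,
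$$
\ci(A)=\max_{h,l}\sum_{i,j}\frac{|a_{ij}||\gamma_{hi}\gamma_{jl}|}{|\gamma_{hl}|}.
$$
Here and below $0/0=0$ and $x/0=\infty$ for $x>0$. The identity $A^{-1}AA^{-1}=A^{-1}$ gives $\ci(A)\ge1$.

We need a variant in which each entry is perturbed on the scale of its noise. Given positive numbers $\sigma_{ij}$ for $(i,j)\in S$, and an invertible $A\in\C^{n\times n}$, put
\begin{equation}\label{eq:U}
U(A):=\max\bigg\{1,\ \max_{(i,j)\in S}\ \max_{h,l}\frac{\sigma_{ij}|\gamma_{hi}\gamma_{jl}|}{8n^4|\gamma_{hl}|}\bigg\}.
\end{equation}
We also write $\mu(A):=\max\{1,\|A\|_{\max}\}$.

\subsection{Sparse matrices}\label{sec:layers}

For a set $C$ of columns, let $\cR(C)$ be the set of rows $i$ such that $(i,j)\in S$ for some $j\in C$. Admissibility gives $|\cR(C)|\ge|C|$.

Let $M$ be a matching of size $n-k$, with $k\ge1$. Let $C_1$ be its set of free columns. Given $C_t$, put $R_t=\cR(C_t)$. If $R_t$ contains a free row, stop. Otherwise let $C_{t+1}$ consist of $C_1$ and the columns matched to the rows in $R_t$.

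\begin{lemma}\label{lem:layers}
{\rm(i)} The construction stops at $t=m:=\ell(M)$. We have $C_1\subset\dots\subset C_m$ and
$$
|C_1|=k,\qquad |C_{t+1}|=|R_t|+k\quad(t<m).
$$
In particular $\ell_k\le n/k$.

{\rm(ii)} Let $D_1\subset\dots\subset D_m$ be any sets of columns with $|D_1|\ge k$ and $|D_{t+1}|\ge|\cR(D_t)|+k$ for $t<m$. Then $\ell_k(S,[n]^2)\ge m$.
\end{lemma}

\begin{proof}
(i) By induction, the sets $C_t$ increase, and $R_t$ consists of the rows that can be reached from a free column by using at most $t$ positions of $S$ in alternation with positions of $M$. The cardinalities are clear. They give $|C_t|\ge tk$, so the construction stops at some $t\le n/k$. A shortest route to a free row repeats no row, so this $t$ is $\ell(M)$.

(ii) Set aside $k$ columns of $D_1$. For $t=1,\dots,m-1$, match the rows of $\cR(D_t)$ not yet matched to unused columns of $D_{t+1}$ that were not set aside. The hypothesis leaves room for this. Extend the result to a matching whose free columns are those set aside. On an augmenting path, induction shows that $j_t\in D_t$, and hence that $i_t$ is not free, for all $t<m$.
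\end{proof}

The bound $\ell_k\le n/k$ is the observation behind the algorithm of Hopcroft and Karp~\cite{HK}. Part (i) also shows that large depth requires a long staircase of zero blocks $([n]\setminus R_t)\times C_t$ in the noise, as in a triangular matrix.

\subsection{Smoothed analysis}

The upper bounds will be proved in a more general model. We say that $A=\bar A+E$ has \emph{noise levels} $(\sigma_{ij})$ on $S$ if $\bar A\in\C^{n\times n}$ is fixed, $E$ vanishes outside $S$, and the $e_{ij}$ with $(i,j)\in S$ are independent real random variables with densities bounded by $1/\sigma_{ij}$. If all the $\sigma_{ij}$ equal $\sigma$, we speak of \emph{noise level} $\sigma$. Independent Gaussian entries of variance at least $\sigma^2/2$ give noise level $\sigma$.

For $A\sim N_S(\bar A,\sigma^2\Id)$ with $\|\bar A\|_{\max}\le1$ and $\sigma\le1$, comparison with the Frobenius norm gives
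\begin{equation}\label{eq:norms}
\bE\|E\|\le n\sigma,\qquad \bE\|A\|\le2n,\qquad \bE\mu(A)\le2n.
\end{equation}

\section{Preliminary results}

This section contains one probabilistic estimate and two deterministic ones. The first is a version of~\cite[Theorem~3]{CC2}. It rests on the idea used there, that a minor is an affine function of each entry.

\begin{lemma}\label{lem:U}
Let $S$ be admissible and let $A$ have noise levels $(\sigma_{ij})$ on $S$. Then $A$ is almost surely invertible, and $\Prob\{U(A)>u\}\le1/u$ for $u\ge1$. Consequently $\bE\ln U(A)\le1$ and $\bE\, U(A)^{1/2}\le2$.
\end{lemma}

\begin{proof}
As a polynomial in the $e_{ij}$, the determinant of $A$ is not zero: the monomial of a perfect matching in $S$ has coefficient $\pm1$. So $A$ is almost surely invertible.

Fix $(i,j)\in S$ and $h,l\in[n]$, and condition on all entries other than $a_{ij}$. By Cramer's rule $\gamma_{hl}=f/g$, with $f$ and $g$ affine in $e_{ij}$. Let $\tau=4n^4u/\sigma_{ij}$. The inequality $|f'|>\tau|f|$ can hold only if $f$ is not constant and $e_{ij}$ is within $1/\tau$ of its root. This has probability at most $2/(\sigma_{ij}\tau)$, and the same goes for $g$. Hence, outside an event of probability at most $1/(n^4u)$,
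$$
|\gamma_{hi}\gamma_{jl}|=\Big|\frac{f'}g-\frac{fg'}{g^2}\Big|\le2\tau|\gamma_{hl}|.
$$
A union bound over at most $n^4$ choices of $(i,j,h,l)$ gives the tail estimate. The expectations follow by integrating it.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{prop:core}
Let $A\in\C^{n\times n}$ be invertible, and let $w_{ij}\ge0$ satisfy
\begin{equation}\label{eq:hyp}
w_{ij}\,|\gamma_{hi}\gamma_{jl}|\le|\gamma_{hl}|\qquad\mbox{for all }i,j,h,l\in[n].
\end{equation}
Suppose $\gamma_{qp}\ne0$. Then the support of $A$ contains a matching $M$ of size $n-1$, with free row $p$ and free column $q$, such that every augmenting path $(i_1,j_1),\dots,(i_m,j_m)$ for $M$ satisfies
$$
|\gamma_{qp}|\prod_{t=1}^m w_{i_tj_t}\;\le\;\prod_{t=1}^{m-1}2n^2|a_{i_tj_{t+1}}|.
$$
\end{proposition}

\begin{proof}
Attach weights to the columns and the rows by
$$
x_j:=|\gamma_{jp}|,\qquad r_i:=\max_j w_{ij}x_j.
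$$
Taking $l=p$ in~\eqref{eq:hyp} gives
\begin{equation}\label{eq:gr}
|\gamma_{hi}|\,r_i\le x_h\qquad\mbox{for all }h,i.
\end{equation}
For $h=q$ and $i=p$ this reads $x_qr_p\le x_q$, so $r_p\le1$.

The matrix $B=A_{pq}$ is invertible, and its inverse has entries
$$
\beta_{hi}=\gamma_{hi}-\frac{\gamma_{hp}\gamma_{qi}}{\gamma_{qp}}\qquad(h\ne q,\ i\ne p).
$$
Indeed, the right-hand side vanishes for $h=q$, so $\sum_{h\ne q}a_{i'h}\beta_{hi}=\delta_{i'i}$ for $i'\ne p$. Applying~\eqref{eq:gr} to both terms, we get
\begin{equation}\label{eq:br}
|\beta_{hi}|\,r_i\le2x_h.
\end{equation}

Call an entry $a_{ij}$ of $B$ \emph{light} if $2n^2|a_{ij}|x_j<r_i$. Let $F$ be the matrix that keeps the light entries of $B$ and is zero elsewhere. We claim that $B-F$ is invertible.

Let $(B-F)y=0$, so that $y=B^{-1}Fy$. Consider first an index $h$ with $x_h=0$. By~\eqref{eq:br}, each $i$ has $\beta_{hi}=0$ or $r_i=0$, and in the second case row $i$ of $F$ is zero. Thus $y_h=0$. It follows that there is a least $\theta\ge0$ with $|y_j|\le\theta x_j$ for all $j\ne q$. The definition of light entries and~\eqref{eq:br} now give
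$$
|(Fy)_i|\le\frac{(n-1)\,\theta\, r_i}{2n^2},\qquad
|y_h|\le\sum_{i\ne p}|\beta_{hi}||(Fy)_i|\le\frac{(n-1)^2}{n^2}\,\theta x_h.
$$
By minimality $\theta=0$. Hence $y=0$, which proves the claim.

Some term in the expansion of $\det(B-F)$ is therefore nonzero. Its positions form a matching $M$ in the support of $A$ that misses only row $p$ and column $q$. None of its entries is light, that is,
$$
r_i\le2n^2|a_{ij}|x_j\qquad\mbox{for all }(i,j)\in M.
$$
An augmenting path has $j_1=q$ and $i_m=p$. Along it,
$$
w_{i_tj_t}x_{j_t}\le r_{i_t}\le2n^2|a_{i_tj_{t+1}}|\,x_{j_{t+1}}\quad(t<m),
\qquad w_{i_mj_m}x_{j_m}\le r_p\le1.
$$
Applying these inequalities in turn, starting from $x_{j_1}=|\gamma_{qp}|$, finishes the proof.
\end{proof}

In the opposite direction, a matching without short augmenting paths gives a matrix that no small perturbation on $S$ can repair.

\begin{proposition}\label{prop:lower}
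Let $M$ be a matching of size $n-k$, with $k\ge1$, and let $P$ be the matrix with ones on $M$ and zeros elsewhere. Every $E\in\C^{n\times n}$ vanishing outside $S$ satisfies
$$
s_{n-k+1}(P+E)\le\|E\|^{\ell(M)}.
$$
\end{proposition}

\begin{proof}
Let $m=\ell(M)$, and let $C_t,R_t$ be as in Section~\ref{sec:layers}. For a vector $v_1$ supported on $C_1$, define $v_{t+1}=-P^{\mathsf T}Ev_t$ for $t<m$. By induction, $v_t$ is supported on $C_t$ and $Ev_t$ on $R_t$. For $t<m$ the set $R_t$ has no free row, so $Pv_{t+1}=-Ev_t$. Also $Pv_1=0$. Therefore $y=v_1+\dots+v_m$ satisfies
$$
\|(P+E)y\|=\|Ev_m\|\le\|E\|^m\|v_1\|.
$$
The vectors $y$ and $v_1$ agree on $C_1$. Hence $\|v_1\|\le\|y\|$, and $y$ ranges over a subspace of dimension $k$. The min-max characterization of singular values gives the result.
\end{proof}

\section{Matrix inversion}

We first bound the inverse for arbitrary noise levels.

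\begin{theorem}\label{thm:inv}
Let $S\subseteq T$, with $S$ admissible, and let $\sigma_{ij}>0$ for $(i,j)\in S$. Every invertible $A\in\C^{n\times n}$ vanishing outside $T$ satisfies
\begin{equation}\label{eq:maxmin}
\|A^{-1}\|\le\max_M\,\min_\pi\prod_{(i,j)\in\pi}\frac{16n^6\mu(A)U(A)}{\sigma_{ij}},
\end{equation}
where $M$ runs over the matchings of size $n-1$ in $T$, and $\pi$ over the augmenting paths for $M$. If all the $\sigma_{ij}$ equal $\sigma\le1$, then
\begin{equation}\label{eq:inv}
\|A^{-1}\|\le\Big(\frac{16n^6\mu(A)U(A)}{\sigma}\Big)^{\ell}.
\end{equation}
If $A$ is random with these noise levels and $u\ge1$, then with probability at least $1-1/u$ the bounds hold with $u$ in place of $U(A)$.
\end{theorem}

\begin{proof}
We may assume $U(A)<\infty$. Put $w_{ij}=\sigma_{ij}/(8n^4U(A))$ on $S$ and $w_{ij}=0$ elsewhere. Then~\eqref{eq:hyp} holds by~\eqref{eq:U}. Apply Proposition~\ref{prop:core} to an entry $\gamma_{qp}$ of largest modulus. For the resulting matching, and any augmenting path $\pi$ of length $m$,
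$$
\|A^{-1}\|\le n|\gamma_{qp}|\le n\,\big(2n^2\mu(A)\big)^{m-1}\prod_{(i,j)\in\pi}\frac1{w_{ij}}
\le\prod_{(i,j)\in\pi}\frac{2n^2\mu(A)}{w_{ij}}.
$$
This is~\eqref{eq:maxmin}. For~\eqref{eq:inv}, take a path of length at most $\ell$ and note that each factor is at least $1$. The last assertion is Lemma~\ref{lem:U}.
\end{proof}

Inequality~\eqref{eq:det} follows in the same way, from the weights $w_{ij}=|a_{ij}|/\ci(A)$ and the bound $\kappa(A)\le n^2\|A\|_{\max}\|A^{-1}\|_{\max}$.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
By~\eqref{eq:inv}, Lemma~\ref{lem:U}, \eqref{eq:norms} and Jensen's inequality,
$$
\bE\ln\kappa(A)\le\ln(2n)+\ell\Big(\ln\frac{16n^6}\sigma+\ln(2n)+1\Big)
\le\ell\ln\frac{64e\,n^8}{\sigma},
$$
and $64e<200$.

For the lower bound, choose $M\subseteq T$ of size $n-1$ with $\ell(M)=\ell$, and let $\bar A$ be the matrix $P$ of Proposition~\ref{prop:lower}. Then
$$
\bE\ln\|A^{-1}\|\ge-\ell\,\bE\ln\|E\|\ge\ell\ln\frac1{n\sigma}.
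$$
Since $n\ge2$, the matrix $A$ has an entry $X$ that either equals $1$ or has law $N(1,\sigma^2)$. In the second case its density on $[-\frac12,\frac12]$ is at most $2/\sqrt{2\pi e}<\frac12$. In both cases
$$
\bE\ln\|A\|\ge\bE\ln|X|\ge-\ln2-\frac12\int_{-1/2}^{1/2}\ln\frac1{2|y|}\,dy
=-\ln2-\frac12\ge-\ell\ln4.
$$
Adding the two estimates completes the proof.
\end{proof}

\section{Singular values}

To reach the $k$th smallest singular value, we add $k-1$ dense rows and columns to $A$ and apply Theorem~\ref{thm:inv} to the larger matrix.

\begin{lemma}\label{lem:border}
Let $k\in[n]$, $\hat n=n+k-1$ and $Z=[\hat n]^2\setminus[n]^2$. Every matching $\hat M\subseteq T\cup Z$ of size $\hat n-1$ has an augmenting path in $S\cup Z$ with at most $\ell_k(S,T)$ positions in $S$ and at most two in $Z$.
\end{lemma}

\begin{proof}
Let $p$ be the free row and $q$ the free column. If $(p,q)\in Z$, this position alone is an augmenting path. If $\hat M$ contains some $(i,j)$ with $i,j>n$, then $(i,q),(p,j)$ is one.

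In the remaining case, each new row is matched to an old column and each new column to an old row. So $M=\hat M\cap[n]^2$ has size $\hat n-1-2(k-1)=n-k$. It has an augmenting path $(i_1,j_1),\dots,(i_m,j_m)$ in $S$ with $m\le\ell_k$. If $j_1\ne q$, then $(i,j_1)\in\hat M$ for some $i>n$, and we put $(i,q)$ in front of the path. If $i_m\ne p$, then $(i_m,j)\in\hat M$ for some $j>n$, and we put $(p,j)$ at its end. The result is an augmenting path for $\hat M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
Proposition~\ref{prop:lower}, applied to a matching that attains $\ell_k$, gives the lower bound $\ell_k\ln(1/(n\sigma))$.

For the upper bound, extend $A$ to an $\hat n\times\hat n$ matrix $\hat A$ by filling $Z$ with independent standard Gaussians. The pattern $S\cup Z$ is admissible, and $\hat A$ has noise levels $\sigma$ on $S$ and $1$ on $Z$. By~\eqref{eq:maxmin} and Lemma~\ref{lem:border},
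$$
\|\hat A^{-1}\|\le\big(16\hat n^6\mu(\hat A)U(\hat A)\big)^{\ell_k+2}\,\sigma^{-\ell_k}.
$$
The vectors $v\in\R^n$ for which $(v,0)$ is annihilated by the last $k-1$ rows of $\hat A$ form a subspace of dimension at least $n-k+1$. On it, $\|Av\|=\|\hat A(v,0)\|\ge\|v\|/\|\hat A^{-1}\|$. Hence $1/s_{n-k+1}(A)\le\|\hat A^{-1}\|$. Using Lemma~\ref{lem:U} and $\bE\mu(\hat A)\le2\hat n$, we obtain
$$
\bE\ln\frac1{s_{n-k+1}(A)}\le\ell_k\ln\frac1\sigma+(\ell_k+2)\ln(32e\,\hat n^7).
$$
This suffices, because $\hat n<2n$ and $\ell_k\ge1$.
\end{proof}

\section{Eigenvalues and eigenvectors}

In this section $S$ contains the diagonal. We bound the spectral projectors by averaging the resolvent over discs that isolate the eigenvalues. Lemma~\ref{lem:U} applies to $A-z\Id$ for a fixed $z$, whereas these discs depend on $A$. So we first show that they hardly move when $A$ is slightly changed.

For an eigenvalue $\lambda$ of $A$, let $\eta_\lambda$ be its distance to the other eigenvalues. Let $\rho_{ij}(A)\in[0,\infty]$ be the infimum of $|v|$ over the $v\in\C$ such that adding $v$ to $a_{ij}$ produces a multiple eigenvalue.

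\begin{lemma}\label{lem:koebe}
If $\delta>0$ and $\rho_{ij}(A)\ge\delta$, then every eigenvalue $\lambda$ of $A$ is simple and satisfies
$$
\Big|\frac{\partial\lambda}{\partial a_{ij}}\Big|\le\frac{4\eta_\lambda}{\delta}.
$$
\end{lemma}

\begin{proof}
Let $A(v)$ be the result of adding $v$ to $a_{ij}$. On the disc $\Omega=\{|v|<\delta\}$ its eigenvalues are simple. They are therefore given by holomorphic functions $\lambda_1,\dots,\lambda_n$ that are pairwise distinct at every point. Let $\lambda_1(0)=\lambda$. We may assume $\lambda_1'(0)\ne0$.

Suppose that $z$ is an eigenvalue of $A(v)$ for two values of $v$. As $\det(A(v)-z\Id)$ is affine in $v$, it vanishes identically. So one of the functions $\lambda_h$ is constant and equal to $z$. This function is not $\lambda_1$, and hence $z\notin\lambda_1(\Omega)$.

Each point of $\lambda_1(\Omega)$ is thus an eigenvalue of $A(v)$ for exactly one $v$. It follows that $\lambda_1$ is injective, and that its image contains none of $\lambda_2(0),\dots,\lambda_n(0)$. By Koebe's one-quarter theorem, the image of an injective holomorphic function $f$ on $\Omega$ contains the open disc with center $f(0)$ and radius $\delta|f'(0)|/4$. Hence $\eta_\lambda\ge\delta|\lambda_1'(0)|/4$.
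\end{proof}

\begin{lemma}\label{lem:gap}
Let $A$ have noise level $\sigma$ on a pattern $S$ containing the diagonal. For $(i,j)\in S$ and $\delta,\varepsilon>0$,
$$
\Prob\{\rho_{ij}(A)\le\delta\}\le\frac{4n\delta}\sigma
\qquad\mbox{and}\qquad
\Prob\{\gap(A)<\varepsilon\}\le\frac{16n^3\varepsilon}{\sigma}.
$$
\end{lemma}

\begin{proof}
The discriminant of the characteristic polynomial of $A$ is a polynomial in the noise variables. It is not the zero polynomial, by Gershgorin's theorem for widely separated diagonal entries. Its degree in $a_{ij}$ is at most $2n-2$, since the coefficients of the characteristic polynomial are affine in $a_{ij}$. For almost all values of the other entries, it therefore has at most $2n-2$ complex roots. The probability that $a_{ij}$ is within $\delta$ of a given root is at most $2\delta/\sigma$. This proves the first bound.

Adding $t\,\Id$ to $A$ adds $t$ to each eigenvalue, so a simple eigenvalue satisfies $\sum_i\partial\lambda/\partial a_{ii}=1$. One of these derivatives has modulus at least $1/n$. If $\rho_{ii}(A)>4n\varepsilon$ for all $i$, Lemma~\ref{lem:koebe} then gives $\eta_\lambda\ge\varepsilon$ for all $\lambda$. A union bound over $i$ proves the second bound.
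\end{proof}

For Hermitian matrices with a random diagonal, gap estimates of this kind go back to Minami~\cite{Minami}. Lemma~\ref{lem:gap} needs neither symmetry nor a bound on the norm.

\begin{proposition}\label{prop:kv}
There is an absolute constant $K$ such that, under the hypotheses of Theorem~\ref{thm:eig}, for every $\bar A\in\MM_T$ with $\|\bar A\|_{\max}\le1$ and every $u\ge1$,
$$
\Prob\Big\{\kappa_V(A)>\Big(\frac{Kn^{16}u^6}{\sigma}\Big)^{\ell}\Big\}\le\frac4u.
$$
\end{proposition}

\begin{proof}
Put $\delta=\sigma/(8n^3u)$ and $\varsigma=\delta/(100n^2u)$. We expose the noise in two rounds, a standard device. Write $A=A'+E'$ with independent summands
$$
A'\sim N_S(\bar A,(\sigma^2-\varsigma^2)\Id),\qquad E'\sim N_S(0,\varsigma^2\Id).
$$
The eigenvalues of $A'$ are almost surely simple. For each of them, $\lambda'$, let $D_{\lambda'}$ be the open disc with center $\lambda'$ and radius $\eta_{\lambda'}$. These discs depend only on $A'$.

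\smallskip
\emph{The motion of the eigenvalues.}
Join $A'$ to $A$ by the polygonal path that adds the entries of $E'$ one at a time, in a fixed order. Its length $\sum|e'_{ij}|$ has mean at most $n^2\varsigma$. So the length is at most $\delta/100$, except with probability at most $1/u$.

At the start of the segment that changes position $(i,j)$, the matrix has noise level $\sigma$ on $S$, because $\sigma^2-\varsigma^2\ge\sigma^2/2$. By Lemma~\ref{lem:gap} it has $\rho_{ij}>2\delta$, except with probability at most $1/(n^2u)$. With probability at least $1-2/u$, therefore, the length is at most $\delta/100$ and $\rho_{ij}\ge\delta$ all along the segment that changes $(i,j)$, for each $(i,j)\in S$.

Assume this, and parametrize the path by length. By Lemma~\ref{lem:koebe}, the eigenvalues stay simple and $|\dot\lambda|\le4\eta_\lambda/\delta$. An eigenvalue $\nu$ nearest to $\lambda$ has $\eta_\nu\le\eta_\lambda$. Hence the Lipschitz function $\eta_\lambda$ satisfies $|\dot\eta_\lambda|\le8\eta_\lambda/\delta$ almost everywhere, and it changes by a factor of at most $e^{0.08}<1.1$ along the path. If the eigenvalue $\lambda'$ of $A'$ is carried to the eigenvalue $\lambda$ of $A$, we conclude that
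$$
\eta_\lambda\ge0.9\,\eta_{\lambda'}\qquad\mbox{and}\qquad|\lambda-\lambda'|\le0.05\,\eta_{\lambda'}.
$$
The disc $D$ with center $\lambda$ and radius $\eta_{\lambda'}/2$ thus lies in $D_{\lambda'}$, and its closure contains no other eigenvalue of $A$.

\smallskip
\emph{The resolvent.}
Define $U$ by~\eqref{eq:U} with all $\sigma_{ij}=\varsigma$. Write $\avg_D$ for the mean over $z\in D$ with respect to area, and put
$$
Y=\sum_{\lambda'}\avg_{D_{\lambda'}}\,U(A-z\Id)^{1/2}.
$$
Given $A'$ and $z$, the matrix $A-z\Id$ has noise level $\varsigma$ on $S$. By Lemma~\ref{lem:U} and Fubini's theorem, $\bE Y\le2n$. Also $\bE\|A'\|\le2n$. Discarding a further event of probability at most $2/u$, we may assume $Y\le2nu$ and $\|A'\|\le2nu$.

Since $\eta_{\lambda'}\le2\|A'\|$, every $z\in D_{\lambda'}$ has $|z|\le3\|A'\|$, and so $\mu(A-z\Id)\le4\|A'\|+1\le9nu$. The matrix $A-z\Id$ vanishes outside $T$. If $z$ is not an eigenvalue of $A$, then~\eqref{eq:inv} gives
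\begin{equation}\label{eq:res}
\|(z\Id-A)^{-1}\|^{\alpha}\le\Big(\frac{144n^7u}{\varsigma}\Big)^{1/2}U(A-z\Id)^{1/2},
\qquad\alpha:=\frac1{2\ell}.
\end{equation}

\smallskip
\emph{The projectors.}
The function $z\mapsto(z-\lambda)(z\Id-A)^{-1}$ is holomorphic near the closure of $D$. Its value at $\lambda$ is the spectral projector $\Pi_\lambda$. The logarithm of its norm is subharmonic, and hence so is the $\alpha$th power of its norm. On $D$ we have $|z-\lambda|\le\|A'\|\le2nu$, and $D$ has a quarter of the area of $D_{\lambda'}$. The mean value inequality and~\eqref{eq:res} yield
$$
\|\Pi_\lambda\|^\alpha\le(2nu)^\alpha\,\avg_D\|(z\Id-A)^{-1}\|^\alpha
\le(2nu)^\alpha\Big(\frac{144n^7u}{\varsigma}\Big)^{1/2}\,4Y.
$$
Let $V$ be a matrix of unit eigenvectors of $A$. The rows of $V^{-1}$ have norms $\|\Pi_\lambda\|$, so $\kappa_V(A)\le n\max_\lambda\|\Pi_\lambda\|$. Therefore
$$
\kappa_V(A)\le2n^2u\,\Big(\frac{144n^7u\,(8nu)^2}{\varsigma}\Big)^{\ell}.
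$$
It remains to substitute $1/\varsigma=800n^5u^2/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
The gap estimate is in Lemma~\ref{lem:gap}. Integrating the tail in Proposition~\ref{prop:kv} gives $\bE\ln\kappa_V(A)\le\ell\,(\ln(n^{16}/\sigma)+\Oh(1))$.

For the lower bound, let $A=P+E$, where $P$ comes from a matching that attains $\ell$. The disc $|z|\le\sigma$ has greater area than $n$ discs of radius $\sigma/n$. So it contains a point $z$ at distance at least $\sigma/n$ from all eigenvalues of $A$. The matrix $E-z\Id$ vanishes outside $S$, and Proposition~\ref{prop:lower} gives
$$
(\|E\|+\sigma)^{-\ell}\le\|(A-z\Id)^{-1}\|\le\frac n\sigma\,\kappa_V(A).
$$
By~\eqref{eq:norms}, it follows that $\bE\ln\kappa_V(A)\ge(\ell-1)\ln(1/\sigma)-\ell\ln(2n)-\ln n$.
\end{proof}

\section{On the depth of some patterns}\label{sec:depth}

We close by estimating the depth in several cases, beginning with the triangular matrices that prompted the question.

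\begin{proposition}\label{prop:ex}
Let $S\subseteq T$, with $S$ admissible.
\begin{enumerate}
\item[\rm(a)] If $T=S$ is lower triangular, then $\ell$ is the largest $m$ for which there are indices $h_1<\dots<h_m$ with $(h_{t+1},h_t)\in S$ for all $t<m$.
\item[\rm(b)] If $S=\{(i,j)\mid|i-j|\le b\}$ for an integer $b\ge1$, then $\ell=\lceil n/(b+1)\rceil$.
\item[\rm(c)] If $S$ has exactly $d$ positions in each row and each column, then $\ell\le3n/d+2$.
\item[\rm(d)] If some doubly stochastic $Q\in\MM_S$ has $s_2(Q)\le\beta$, where $0<\beta<1$, then $\ell\le1+\ln n/\ln(1/\beta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The diagonal is the only perfect matching in $S$. A matching $M\subseteq S$ of size $n-1$ consists of the positions $(h_{t+1},h_t)$ of one such chain, together with the diagonal positions of the remaining indices. Every chain arises in this way. Exchanging along an augmenting path turns $M$ into a perfect matching in $S$, that is, into the diagonal. So the path consists of the $m$ positions $(h_t,h_t)$.

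In the other parts, fix a matching $M$ of size $n-1$ and use Lemma~\ref{lem:layers}(i), with $m=\ell(M)$. Note that $R_t\ne[n]$ for $t<m$.

(b) We have $|R_t|\ge|C_t|+b$ for $t<m$. Hence $1+(m-1)(b+1)\le n$, which is the upper bound. For $M=\{(i,i+1)\mid i<n\}$ the free row is $n$, and $R_t$ consists of the rows $i\le t(b+1)$. So equality holds.

(c) Let $C_0=R_0=\emptyset$ and $c_t=|C_t\setminus C_{t-1}|\ge1$. Then $|R_t\setminus R_{t-1}|=c_{t+1}$ for $t<m$. Fix $t\le m-2$. The number of positions of $S$ in $R_t\times([n]\setminus C_t)$ is
$$
d|R_t|-d|C_t|=d(c_{t+1}-1).
$$
Each row of $R_t\setminus R_{t-1}$ contains at least $d-c_t$ of them. Each column of $C_{t+1}\setminus C_t$ contains at least $d-c_{t+1}-c_{t+2}$ others, namely those in rows of $R_{t-1}$. Thus $c_{t+1}(2d-c_t-c_{t+1}-c_{t+2})<dc_{t+1}$, or $c_t+c_{t+1}+c_{t+2}>d$. Summing over disjoint triples gives $\lfloor m/3\rfloor d\le n$.

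(d) For a proper subset $X$ of $[n]$ put $\omega(X)=|X|/(n-|X|)$. Let $t<m$. The matrix $Q$ vanishes on $([n]\setminus R_t)\times C_t$. Splitting the indicator vectors of these two sets into constant and mean-zero parts, we get
$$
\frac{(n-|R_t|)\,|C_t|}{n}\le\frac\beta n\sqrt{|R_t|\,(n-|R_t|)\,|C_t|\,(n-|C_t|)},
$$
that is, $\omega(C_t)\le\beta^2\omega(R_t)$. Also $|C_{t+1}|>|R_t|$. For $m\ge2$ it follows that
$$
\frac1{n-1}=\omega(C_1)\le\beta^{2(m-1)}\omega(R_{m-1})\le\beta^{2(m-1)}(n-1),
$$
which gives the bound.
\end{proof}

The number in (a) is the length of the longest chain of dependencies in forward substitution. By~\cite{CC2}, the expected logarithm of the componentwise condition number is $\Oh(\ln(n/\sigma))$ for every triangular pattern. For small $\sigma$ and the worst $\bar A$, the normwise one has order $\ell\ln(1/\sigma)$. This quantifies Wilkinson's observation for all sparse triangular patterns. By (c), every regular pattern of positive density has polynomial smoothed condition, with no expansion hypothesis.

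Part (a) also shows that the term $\ell\ln n$ cannot be removed from Theorem~\ref{thm:kappa}. Let $n=bm$ with $2\le m\le b$. Let $T=S$ be block lower bidiagonal with blocks of size $b$, the diagonal blocks being diagonal and the subdiagonal blocks full. Then $\ell=m$. Take $\bar A=0$ and $\sigma=1$, and let $y^{(1)},\dots,y^{(m)}$ be the blocks of the first column of $A^{-1}$. Given $y^{(t)}$, the entries of $y^{(t+1)}/\|y^{(t)}\|$ are $b$ independent standard Cauchy variables. The expected logarithm of their largest modulus is $\ln b+\Oh(1)$. Since $\kappa(A)\ge\|y^{(m)}\|/\|y^{(1)}\|$, we get $\bE\ln\kappa(A)\ge(m-1)(\ln b-\Oh(1))$, which has order $\ell\ln n$.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Bounded depth suffices, by the upper bounds in Theorems~\ref{thm:kappa} and~\ref{thm:eig}. Conversely, fix a pair in the family and let $\sigma\to0$ in the lower bounds. This gives $\ell\le K$ in the case of $\kappa$, and $\ell\le K+1$ in the case of $\kappa_V$.
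\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We use the existence of expander graphs in the following standard form (see~\cite{HLW}). There are an integer $d_0\ge2$ and a number $\beta_0\in(0,1)$ such that, for every $n$, some doubly stochastic $n\times n$ matrix $Q$ has at most $d_0$ nonzero entries in each row and $s_2(Q)\le\beta_0$.

Put $\Delta_0=d_0+1$, and let $r\ge1$ be the largest integer with $d_0^r+1\le\Delta$. Let $S$ be the union of the diagonal and the support of $Q^r$. Then $|S|\le\Delta n$ and $s_2(Q^r)\le\beta_0^r$. Proposition~\ref{prop:ex}(d) gives $\ell(S,[n]^2)=\Oh(\ln n/\ln\Delta)$, and Theorems~\ref{thm:kappa} and~\ref{thm:eig} give the first assertion.

Now let $S$ be any admissible pattern with $|S|\le\Delta n$. For each $t$ with $(\Delta+1)^{t-1}\le n$, let $D_t$ consist of the $(\Delta+1)^{t-1}$ columns having the fewest positions in $S$, with ties broken in a fixed order. These columns have at most $\Delta$ positions on average, so $|\cR(D_t)|+1\le(\Delta+1)^t$. Lemma~\ref{lem:layers}(ii) gives $\ell(S,[n]^2)\ge1+\lfloor\ln n/\ln(\Delta+1)\rfloor$.
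\end{proof}

\end{document}
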